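\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\bea{\begin{eqnarray}}
\def\eea{\end{eqnarray}}
\newcommand{\avg}[1]{\langle{#1}\rangle}

\title{The Bump of the Chinese Restaurant Process: \\
uniqueness at every finite size and sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the Chinese Restaurant Process is conditioned on its number of
tables, the power-law tail of the occupation distribution can develop
a bump. We ask how many bumps there can be, and exactly when one is
present. For every discount parameter $0\le\alpha<1$, every number of
tables $N\ge2$ and every number of customers $T>N$, we prove that the
distribution is first log-convex and then log-concave, so that it has
at most one bump. The bump is present if and only if $N$ does not
exceed a threshold, whose large-$T$ behavior we determine. The same
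shape is proved, at every finite size, for a class of zero-range
processes that includes the hopping rates $1+b/j^{\sigma}$ with $b>0$
and $0<\sigma\le1$.
\end{abstract}

\maketitle

In a finite population a power law has to end somewhere. If a fixed
number of elements is shared among a fixed number of classes, the
distribution of class sizes may turn upwards before it is cut off.
Such a bump is the familiar sign of condensation in balls-in-boxes
models~\cite{BBJ} and in the Zero-Range Process
(ZRP)~\cite{Evans,review}.

A bump also occurs in the Chinese Restaurant Process
(CRP)~\cite{Pitman}, a growth model that produces power laws with
exponent $1+\alpha<2$. Bassetti, Zarei, Cosentino Lagomarsino and
Bianconi~\cite{BZCB} studied the probability $F(k,N,T)$ that a
randomly chosen table has $k$ customers, given that $T$ customers
occupy $N$ tables. By a saddle-point calculation and simulations, they
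found that for $\alpha>0$ the cutoff depends on the realization
through $s=N/T^{\alpha}$, and that for some values of $s$ the tail has
a local maximum. Their observation raises two questions that we have
not found in the literature. How many bumps can $F$ have? For exactly
which $N$ and $T$ is there one?

The available descriptions of such bumps are asymptotic or numerical.
Scaling forms are known for the CRP~\cite{PK,BZCB} and for the
ZRP~\cite{EMZ,Godreche}. For stretched-exponential weights, Chleboun
and Grosskinsky~\cite{CG} observed a double well in the law of the
largest occupation, explained it by matching two currents, and
established it in a scaling limit.

Two kinds of exact results come close. Shanthikumar and Yao~\cite{SY}
proved that the current of a finite ZRP is nondecreasing and concave
if the rates are. The rates that produce a bump, however, are
decreasing, and then the current can overshoot and come back
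down~\cite{CG}. The theory of bell-shaped densities and
sequences~\cite{SimonBell,Kwasnicki,KW} counts the sign changes in the
differences of a partition function. This controls the cutoff factor
in $F$, but not its product with the power law, which is where the
bump arises.

In this Letter we answer both questions. First, we prove that $F$
never has two bumps, and that the same is true for the standard
condensing ZRPs. The new ingredient is that in these models the
current is \emph{concave for as long as it increases}. Second, we show
that the bump appears at a single threshold, and we locate this
threshold asymptotically for all $0\le\alpha<1$. Finally, we determine
which realizations of the CRP keep the bump at large times.

\vskip 0.2 cm

{\it Tables, sites and currents.} The CRP has parameters
$0\le\alpha<1$ and $\theta>0$. When $T$ customers occupy $N$ tables, a
newcomer joins a table of $k$ customers with probability
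$(k-\alpha)/(T+\theta)$, and otherwise opens a new one. We condition
on the number of tables $N(T)=N$ and list the tables in uniformly
random order. The numbers $j_i=k_i-1$ then add up to $M=T-N$, and
their probability is proportional to $\prod_i
w(j_i)$~\cite{Pitman,BZCB}, where $w(0)=1$ and
\be
w(j)=\prod_{l=1}^{j}\frac{1}{u(l)},\qquad u(l)=\frac{l+1}{l-\alpha}.
\label{w}
\ee
With any other positive $u$, the same recipe gives the steady state of
a ZRP with $N$ sites, $M$ particles and hopping rates
$u$~\cite{review}.

Let $G(z)=\sum_j w(j)z^j$, and let $Z_n(m)$ be the coefficient of
$z^m$ in $G(z)^n$. For $N\ge2$ the occupation of one site has
distribution
\be
P(j)=\frac{w(j)\,Z_{N-1}(M-j)}{Z_N(M)},\qquad 0\le j\le M,
\label{P}
\ee
and $F(k,N,T)=P(k-1)$. If $u$ is nonincreasing, then
$w(j)w(l)\le w(j+l)$. Emptying one site onto another therefore cannot
lower the weight of a configuration, and $P$ is largest at $j=0$. We
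call \emph{bump} a maximal run of consecutive values of $j$ for which
$P(j+1)>P(j)$.

The \emph{current} of a positive sequence $Z(0),Z(1),\ldots$ is
defined by $J(0)=0$ and $J(m)=Z(m-1)/Z(m)$ for $m\ge1$. The current
$J_n$ of $Z_n$ is the mean hopping rate in a ZRP with $n$ sites.
Equation~(\ref{P}) gives
\be
\frac{P(j+1)}{P(j)}=\frac{J_{N-1}(M-j)}{u(j+1)}.
\label{ratio}
\ee
Thus $P$ rises when the other sites deliver particles faster than the
observed site loses them, as in the current matching of
Ref.~\cite{CG}.

We call the rates \emph{admissible} if, for all $j\ge1$,
\be
u(j)=\frac{j}{j-\alpha}\,
\exp\left[c+\int_{[0,\infty)}\frac{\nu(d\xi)}{j+\xi}\right],
\label{adm}
\ee
where $0\le\alpha<1$, $c$ is real, and $\nu$ is a nonnegative measure
for which the integral converges. Admissible rates are nonincreasing
and convex, because their logarithm is. The CRP corresponds to $c=0$
and $\nu(d\xi)=d\xi$ on $[0,1]$.

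With $\alpha=c=0$ and $b>0$ we also obtain the usual models of
condensation. The measure $b\,d\xi$ on $[0,1]$ gives the weights
$w(j)=(j+1)^{-b}$ of Ref.~\cite{BBJ}. The rates $1+b/j^{\sigma}$ of
Ref.~\cite{Evans} come from $d\xi$ on $[0,b]$ if $\sigma=1$ and, by
Stieltjes inversion, from
$\pi^{-1}\arg(\xi^{\sigma}+be^{i\pi\sigma})\,d\xi$ on $(0,\infty)$ if
$0<\sigma<1$.

We may also give each site its own rates. In Eqs.~(\ref{P})
and~(\ref{ratio}), $w$ and $u$ then refer to the observed site, and
$Z_{N-1}$ is generated by the product of the series $G$ of the other
sites.

\vskip 0.2 cm

{\it There is never a second bump.} Our main result is the following.

\smallskip
\noindent{\bf (I)} {\it Let $N\ge2$ and $M\ge1$, and let every site
have admissible rates, not necessarily the same. Then, for each site,
$P(j+1)/P(j)$ is first nondecreasing and then nonincreasing on
$0\le j<M$, where either stretch may be empty. In particular $P$ has
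at most one bump.}
\smallskip

In other words, $P$ is log-convex and then log-concave. This applies
to $F(k,N,T)$. It also applies to $(N/T)\,kF(k,N,T)$, the law of the
size of a given customer's table, which is obtained by giving the
observed site the rates $j/(j-\alpha)$.

By Eq.~(\ref{ratio}) we have to count the crossings of the current
with a nondecreasing sequence. It would not be enough to know that the
current has one peak, because two increasing sequences can cross any
number of times. Writing $d(m)=J(m)-J(m-1)$, we will show that the
current of any set of admissible sites satisfies
\be
d(m+1)\le\max\{d(m),0\}\qquad\mbox{for all } m\ge1.
\label{C}
\ee
That is, $J$ grows concavely up to a peak, possibly at infinity, and
never increases afterwards.

We use this property as follows. Let $V$ be convex and nondecreasing
on an interval of nonnegative integers, and suppose that $J-V$
strictly increases from $m$ to $m+1$. Then
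$d(m+1)>V(m+1)-V(m)\ge0$. If $m-1$ is also in the interval,
Eq.~(\ref{C}) and convexity give
\[
d(m)\ge d(m+1)>V(m)-V(m-1).
\]
So the strict increases of $J-V$ form an initial segment, and
\be
\{m:\ J(m)>V(m)\}\ \mbox{ is an interval.}
\label{cross}
\ee
Take $V(m)=\lambda\,u(M-m+1)$ on $1\le m\le M$, with $\lambda>0$. We
find that each set $\{j:P(j+1)/P(j)>\lambda\}$ is an interval, which
is~(I). It remains to prove Eq.~(\ref{C}), and we do so in three
steps.

The first step is that \emph{adding a site of constant rate preserves
Eq.~(\ref{C})}. Let $Y$ be a positive sequence whose current $K$
satisfies Eq.~(\ref{C}). Let $q>0$, and let $J$ be the current of
$Z(m)=\sum_{l=0}^{m}q^{l}Y(m-l)$. Dividing $Y(m)$ and $Z(m)$ by $q^m$
multiplies both currents by $q$, so we may take $q=1$. Then
$0\le J<1$ and $Y(m)=Z(m)[1-J(m)]$. Hence, for $m\ge1$,
\be
K(m)=\Phi\big(J(m-1),J(m)\big),
\label{K}
\ee
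where $\Phi(x,y)=y(1-x)/(1-y)$. For $x,y<1$ this function is strictly
increasing in $y$, and it is nonincreasing in $x$ when $y\ge0$.

Suppose that $J$ violates Eq.~(\ref{C}) at some $m\ge1$. Choose a
slope $\kappa$ with $\max\{d(m),0\}<\kappa<d(m+1)$, and consider the
line
\[
\ell(i)=J(m)+\varepsilon+\kappa\,(i-m).
\]
For small $\varepsilon>0$, $J$ lies strictly above $\ell$ at $m\pm1$
and strictly below it at $m$. In particular $\ell(i)<1$ for
$i\le m+1$. On $0\le i\le m+1$ we define
\be
V(i)=\Phi\big(\ell(i-1),\ell(i)\big)
=\ell(i)+\frac{\kappa\,\ell(i)}{1-\ell(i)}.
\label{V}
\ee
This sequence is increasing and convex, and it has the sign of
$\ell(i)$.

If $J$ crosses the line upwards at some $1\le i\le m+1$, meaning that
$J(i-1)\le\ell(i-1)$ and $J(i)>\ell(i)$, then
\[
K(i)\ge\Phi\big(\ell(i-1),J(i)\big)>V(i).
\]
This gives $K(m+1)>V(m+1)$. At $i=m$ the crossing is downwards, both
inequalities are reversed, and $K(m)<V(m)$.

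Now let $i_0\le m-1$ be the first nonnegative index at which
$J>\ell$. If $i_0\ge1$, it is an upward crossing. If $i_0=0$, then
$\ell(0)<0$ and so $V(0)<0=K(0)$. In both cases $K(i_0)>V(i_0)$. Thus
$K-V$ has signs $+,-,+$ at $i_0<m<m+1$. This contradicts
Eq.~(\ref{cross}) for $K$, and completes the first step.

The second step concerns the class ${\cal T}$ of power series that are
coefficientwise limits of finite products
\be
\prod_i(1-q_iz)^{-\beta_i},\qquad q_i,\beta_i>0.
\label{prod}
\ee
These are the power-series form of Bondesson's generalized negative
binomial convolutions~\cite{Bondesson}. The class is closed under
products, limits and rescaling of $z$. We claim that \emph{if a series
in ${\cal T}$ has positive coefficients, their current satisfies
Eq.~(\ref{C})}. Since Eq.~(\ref{C}) passes to limits, it suffices to
treat the product~(\ref{prod}).

We borrow a factorization from the theory of
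bell-shape~\cite{SimonBell,Kwasnicki,KW}. With $Q=\max_i q_i$ and
$\varphi(q)=\sum_{i:q_i>q}\beta_i$, the product equals
\be
H_{\varphi}(z)=\exp\int_0^Q\frac{z\,\varphi(q)}{1-qz}\,dq .
\ee
On $[0,Q)$ write $\varphi=\varphi_0+\varphi_1$, where
$\varphi_1=\lceil\varphi\rceil-1$ and $0<\varphi_0\le1$. The function
$\varphi_1$ is nonincreasing and takes nonnegative integer values.
Hence $H_{\varphi_1}$ is a finite product of factors $(1-qz)^{-1}$,
each of which represents a site of constant rate.

For the other factor we use the Markov--Krein
theorem~\cite{KN}: if $0\le\varphi_0\le1$, then
$H_{\varphi_0}(z)=\int\mu(dq)/(1-qz)$ for a probability measure $\mu$
on $[0,Q]$. The coefficients of $H_{\varphi_0}$ are thus the moments
of $\mu$. They are positive, since $\mu$ has mean
$\int\varphi_0\,dq>0$, and log-convex by the Cauchy--Schwarz
inequality. Their current has $d(m)\le0$ for $m\ge2$, so it satisfies
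Eq.~(\ref{C}). Applying the first step once for each factor of
$H_{\varphi_1}$ proves the claim.

The third step is that \emph{$G\in{\cal T}$ for all admissible rates}.
The constant $c$ only rescales $z$, so we set $c=0$. We approximate
$\nu$ by finitely many atoms in $(0,\infty)$, and each term
$\varepsilon/(j+\xi)$ by $R\log[1+\varepsilon/(R(j+\xi))]$ with a
large integer $R$. This exhibits $u$ as a pointwise limit of rates
\be
\frac{j}{j-\alpha}\prod_i\frac{j+\xi_i+\varepsilon_i}{j+\xi_i},
\qquad \xi_i,\varepsilon_i>0,
\ee
and it suffices to treat these. Their weights are
$w(j)=\avg{X^j}/j!$, where
\[
X=\Gamma_{1-\alpha}\prod_i B_{1+\xi_i,\varepsilon_i}
\]
is a product of independent gamma and beta variables.

Bosch and Simon proved that a finite independent product
$\Gamma_{a_0}\prod_i B_{a_i,b_i}$ has a hyperbolically completely
monotone density whenever $a_0<\min_{i\ge1}a_i$ (Lemma~1 of
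Ref.~\cite{BS}). Every such law is a generalized gamma convolution
(Theorem~5.1.2 of Ref.~\cite{Bondesson}). Since $1-\alpha<1+\xi_i$,
this means that for $z\le0$
\be
\log\avg{e^{zX}}=Az-\int_{(0,\infty)}\log(1-qz)\,U(dq),
\ee
with $A\ge0$ and a nonnegative measure $U$.

All moments of $X$ are finite. Differentiating and letting
$z\uparrow0$, we see that $U_j=\int q^jU(dq)$ is finite for $j\ge1$,
and that $\log G(z)=Az+\sum_{j\ge1}U_jz^j/j$. We now approximate all
the $U_j$ by truncating and discretizing $U$, and we approximate
$e^{Az}$ by $(1-Az/R)^{-R}$. This gives $G\in{\cal T}$.

Since ${\cal T}$ is closed under products, the second step now gives
Eq.~(\ref{C}) for any set of admissible sites. The proof of~(I) is
complete.

\vskip 0.2 cm

{\it The bump appears at a single threshold.} We turn to the second
question. For $0<\alpha<1$ let $f$ be the one-sided stable density
with Laplace transform $e^{-\lambda^{\alpha}}$. Set $\psi=-f'/f$,
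$\gamma=1+\alpha$, and
\be
t_c=\inf_{y:\ \psi(y)>0}\left[y+\frac{\gamma}{\psi(y)}\right].
\label{tc}
\ee

\smallskip
\noindent{\bf (II)} {\it For each $0\le\alpha<1$ there is a strictly
increasing sequence of integers $T_c(N)$, $N\ge2$, such that
$F(\cdot,N,T)$ has a bump if and only if $T\ge T_c(N)$. As
$N\to\infty$,
\be
T_c(N)\sim\left\{\begin{array}{ll}
t_c\,N^{1/\alpha} & \mbox{ for } 0<\alpha<1,\\[2pt]
N\,e^{N-\gamma_E} & \mbox{ for } \alpha=0,
\end{array}\right.
\label{Tc}
\ee
where $0<t_c<\infty$ and $\gamma_E$ is Euler's constant.}
\smallskip

Equivalently, the bump is present exactly for $2\le N\le N_c(T)$. For
$\alpha>0$ we have $N_c(T)\sim s_cT^{\alpha}$ with
$s_c=t_c^{-\alpha}$, while for $\alpha=0$ we have
$N_c(T)=\log T-\log\log T+O(1)$.

It costs nothing more to treat identical sites with rates
$u(j)=1+\gamma/(j-\alpha)$, for any $\gamma\ge1$. These are
admissible, and they include both the CRP and the ZRP with rates
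$1+b/j$. Put $n=N-1$. By Eq.~(\ref{ratio}), there is a bump if and
only if $M=m+j$ with $m\ge1$, $j\ge0$ and $J_n(m)>u(j+1)$. The
inequality survives when $j$ is increased. So there is a bump exactly
for $M\ge M_c(N)$, where
\be
M_c(N)=\min_{m:\ J_n(m)>1}
\left[m+\frac{\gamma}{J_n(m)-1}\right]+O(1)
\label{Mc}
\ee
and the error is at most one.

For $n\ge2$ we have $Z_n(m)=\sum_l w(l)Z_{n-1}(m-l)$. If
$Z_n(m-1)>u(j+1)Z_n(m)$, the same inequality must therefore hold for
$Z_{n-1}$ at some $1\le m'\le m$. Hence $M_c(N-1)\le M_c(N)$, and
$T_c(N)=M_c(N)+N$ is strictly increasing. It is finite by the
estimates that follow.

Suppose first that $\gamma>1$. Then $w(j)$ is asymptotically
proportional to $j^{-\gamma}$, and $w/G(1)$ is a probability law in a
stable domain of attraction. The sum of $n$ independent copies,
centered by $a_n$ and divided by $b_n$, converges to a stable or
Gaussian law. We again call its density $f$, and define $\psi$ and
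$t_c$ as above. With $y=(m-a_n)/b_n$ we have, uniformly in $m$,
\bea
b_n\,\frac{Z_n(m)}{G(1)^n}&=&f(y)+o(1),\label{llt}\\
b_n^2\,\frac{Z_n(m-1)-Z_n(m)}{G(1)^n}&=&-f'(y)+o(1).\nonumber
\eea
The first line is Gnedenko's local limit theorem~\cite{IL}. The second
follows from the same Fourier inversion, whose integrand acquires the
factor $b_n(e^{i\omega/b_n}-1)\to i\omega$. Dominated convergence
still applies, because on $|\omega|\le\pi b_n$ the characteristic
function of the rescaled sum is bounded by
$C_1\exp(-C_2|\omega|^{\eta})$ with $C_2,\eta>0$. Consequently
\be
b_n\,[J_n(m)-1]=\psi(y)+o(1),
\label{Jlim}
\ee
uniformly on compact subsets of the interval where $f>0$.

Since $f$ vanishes at both ends of that interval, it contains points
$y_1<y_2$ with $\psi(y_1)<0<\psi(y_2)$. For large $n$ the current is
below one at $y_1$ and above one at $y_2$. By Eq.~(\ref{C}) it is then
below one for all $y\le y_1$. These values do not enter
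Eq.~(\ref{Mc}), and in the limit $\psi\le0$ there, so that
$y_1\le t_c<\infty$.

Values $y>t_c+1$ contribute more than $a_n+(t_c+1)b_n$ to
Eq.~(\ref{Mc}). On the remaining compact range Eq.~(\ref{Jlim}) is
uniform, and we conclude that
\be
M_c(N)=a_n+[t_c+o(1)]\,b_n .
\label{Mclim}
\ee
For the CRP with $\alpha>0$, $G(z)/G(1)=[1-(1-z)^{\alpha}]/z$. We can
then take $a_n=0$ and $b_n=n^{1/\alpha}$, the limit density is the one
in Eq.~(\ref{tc}), and $y_1>0$. This proves the first line of
Eq.~(\ref{Tc}).

For the CRP with $\alpha=0$ the weights are not summable, and we argue
separately. Here $G(z)=-z^{-1}\log(1-z)$. With $\tau=m+n$ this gives
$Z_n(m)=n!\,h(\tau,n)$, where $h(\tau,n)$ is the probability that a
uniform permutation of $\tau$ objects has $n$ cycles. It obeys
\[
\tau h(\tau,n)=(\tau-1)h(\tau-1,n)+h(\tau-1,n-1).
\]
With $r=h(\tau-1,n-1)/h(\tau-1,n)$ we get
$J_n(m)=\tau/(\tau-1+r)$, and Eq.~(\ref{Mc}) becomes
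\be
T_c(N)=\min_{\tau>n:\ r<1}\ \tau\left[1+\frac{1}{1-r}\right]+O(1).
\label{T0}
\ee

Set $L=\log\tau$ and $\delta=L+\gamma_E-n$, and suppose first that
$\delta$ is bounded. The generating function of $h(\tau-1,\cdot)$ is
$\Gamma(\tau-1+z)/[\Gamma(\tau)\Gamma(z)]$, which equals
$\tau^{z-1}/\Gamma(z)+O(1/\tau)$ on $|z|=1$. Up to errors $O(1/\tau)$,
the numbers $h(\tau-1,n)$ and $h(\tau-1,n)-h(\tau-1,n-1)$ are thus the
averages over $|\omega|\le\pi$ of
\[
g(\omega)=\frac{e^{L(e^{i\omega}-1)-in\omega}}{\Gamma(e^{i\omega})}
\quad\mbox{and}\quad(1-e^{i\omega})\,g(\omega).
\]
We have $|g(\omega)|\le C_1e^{-C_2L\omega^2}$, and near zero
\[
\log g=i\delta\omega-\frac{L\omega^2}{2}-\frac{iL\omega^3}{6}
+O(\omega^2+L\omega^4).
\]
We substitute $\omega=v/\sqrt{L}$ and expand. The odd terms integrate
to zero, and in terms of a standard Gaussian $v$ we are left with
\be
1-r=\frac{\avg{\delta v^2+v^2/2-v^4/6}+o(1)}{L}
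=\frac{\delta+o(1)}{n},
\label{r}
\ee
uniformly for bounded $\delta$.

In particular $J_n<1$ near $\delta=-1$ and $J_n>1$ near $\delta=1$.
As before, Eq.~(\ref{C}) then excludes all $\delta\le-1$ from the
minimum. For $-1\le\delta\le3$, Eq.~(\ref{r}) shows that the minimum
in Eq.~(\ref{T0}), in units of $ne^{n-\gamma_E}$, tends to
$\min_{\delta>0}e^{\delta}/\delta=e$.

For $\delta\ge3$ we write $r=e_{n-2}/e_{n-1}$, where $e_i$ is the
$i$th elementary symmetric function of $1,1/2,\ldots,1/(\tau-2)$. From
$(n-1)e_{n-1}\le e_1e_{n-2}$ and $e_1\le L+\gamma_E=n+\delta$ we get
$1-r\le(\delta+1)/n$. In the same units, these values contribute at
least $e^{\delta}/(\delta+1)\ge e^3/4>e$. Hence
$T_c(N)\sim ne^{n+1-\gamma_E}$, which completes the proof of~(II).

\vskip 0.2 cm

{\it The limiting profile and its relation to condensation.} Take the
CRP with $\alpha>0$, and let $T\to\infty$ with $N/T^{\alpha}\to s>0$
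and $k/T\to x\in(0,1)$. With $t=s^{-1/\alpha}$, Eqs.~(\ref{P})
and~(\ref{llt}) give the known scaling form~\cite{PK}
\be
T^{1+\alpha}F(k,N,T)\to
\frac{\alpha\,x^{-1-\alpha}}{\Gamma(1-\alpha)}\,
\frac{f\big((1-x)t\big)}{f(t)} .
\label{profile}
\ee
We can now describe its shape.

\smallskip
\noindent{\bf (III)} {\it Let $0<\alpha<1$. For $s\ge s_c$ the
profile~(\ref{profile}) is strictly decreasing. For $s<s_c$ it has
exactly two critical points, a minimum followed by a maximum.}
\smallskip

Indeed, its logarithmic derivative in $x$ is $tE(y)$, where $y=(1-x)t$
and $E(y)=\psi(y)-\gamma/(t-y)$. By Eq.~(\ref{Jlim}), $E$ is the limit
of the sequences $b_n[J_n(m)-u(M-m+1)]$, whose strict increases form
an initial segment. So $E$ is unimodal. It is also analytic and not
constant on $(0,t)$, so it has no flat piece. It is negative near both
ends, and by Eq.~(\ref{tc}) it is positive somewhere exactly when
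$t>t_c$. This proves~(III).

For $\alpha=1/2$ everything is explicit. Here
$f(y)\propto y^{-3/2}e^{-1/(4y)}$, and Eq.~(\ref{tc}) asks for the
minimum of $y+6y^2/(6y-1)$ over $y>1/6$. We find
$t_c=(3+2\sqrt2)/6$, that is
\be
s_c=\sqrt6\,(\sqrt2-1)\simeq1.015,
\ee
and the bump is born at $k/T=1/\sqrt2$.

For $0<\alpha\le1/2$ the limiting bump is due to the largest table
alone. Simon~\cite{SimonMSU} proved that in this range $\log f(y)$ is
concave in $\log y$. Hence the analytic function $y\psi(y)$ increases
strictly to its limit, the tail exponent $\gamma$. A zero of $E$ then
requires $y<t-y$, that is $x>1/2$, and only one table can hold more
than half of the customers.

The ZRP with rates $1+b/j$ and $b>3$ behaves differently. Its critical
density is $\rho_c=1/(b-2)$, and the corresponding variance is
$D=(b-1)^2/[(b-2)^2(b-3)]$. With $a_n=\rho_cn$ and $b_n=\sqrt{Dn}$ we
have $\psi(y)=y$, and Eq.~(\ref{Mclim}) reads
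\be
M_c(N)=\rho_cN+[2+o(1)]\sqrt{bDN}.
\ee
A condensate forms only when the excess $M-\rho_cN$ reaches the larger
order $\sqrt{N\log N}$~\cite{AGL}. In this model the bump therefore
appears before there is any condensate.

\vskip 0.2 cm

{\it Which realizations keep the bump.} Along a realization of the CRP
we can follow the conditioned distribution $F(\cdot,N(T),T)$. This is
the average over all partitions with the observed number of tables,
and should not be confused with the histogram of a single sample.

For $\alpha>0$, $N(T)/T^{\alpha}$ converges almost surely to a random
variable $S$ with a positive density on $(0,\infty)$~\cite{Pitman}.
By~(II), with probability one the bump is present at all large times
if $S<s_c$, and absent at all large times otherwise. Both outcomes
have positive probability for every $\theta>0$. For $\alpha=1/2$,
$S^2/4$ is a gamma variable of shape $\theta+1/2$~\cite{Pitman}, and
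the bump persists when this variable is below $(9-6\sqrt2)/2$. At
$\theta=1$ this happens in about $8.4\%$ of the realizations.

For $\alpha=0$ there is instead a sharp transition in $\theta$. The
number $N(T)$ is a sum of independent Bernoulli variables, with mean
and variance $\theta\log T+O(1)$. By~(II) and the strong law of large
numbers, the bump is almost surely present at all large times if
$\theta<1$, and absent at all large times if $\theta>1$. At $\theta=1$
the shift $\log\log T$ in $N_c(T)$ is negligible compared with the
fluctuations $\sqrt{\log T}$. By the central limit theorem the
probability of a bump tends to $1/2$, and by the law of the iterated
logarithm the bump almost surely appears and disappears infinitely
often.

In conclusion, the finite-size anomaly found in Ref.~\cite{BZCB} has a
rigid structure. At every size there is at most one bump, and it is
switched on by a single threshold in the number of tables. Its
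uniqueness comes from the concave rise of the current, which the CRP
shares with all ZRPs with rates of the form~(\ref{adm}). A question
that we leave open is the number of modes of the largest table, whose
law coincides with $NF(k,N,T)$ for $k>T/2$ but is not covered by our
argument below that value.

\end{document}
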